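# Directional p-Median in Three Dimensions is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directional p-median problem asks for $p$ supply points at minimum total rectilinear distance from $n$ demand points, where a demand point may use only a supply point that is at least as large in every coordinate. Jackson and Stallmann [10] proved the problem NP-hard in the plane and asked how well it can be approximated. We study this question in three dimensions. Assume the Exponential Time Hypothesis. If demand points have weights written in binary, the best ratio achievable in polynomial time is $n^{\Theta(1/\log\log n)}$. Without weights, it lies between $2^{\Omega(\sqrt{\log n}/(\log\log n)^2)}$ and $2^{O(\sqrt{\log n})}$. Weaker assumptions already exclude every constant ratio: P ≠ NP suffices with weights, and the absence of quasi-polynomial algorithms for NP suffices without them.

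## 1 Introduction

In a continuous p-median problem we place $p$ supply points anywhere in $d$-dimensional space, and each of $n$ demand points pays its distance to the nearest one. The ordinary Euclidean problem is NP-hard in the plane [12], but has an approximation scheme in every fixed dimension [11].

Jackson and Stallmann [10] study a *directional* version, in which a supply point can serve a demand point only if it is at least as large in each of the first $c$ coordinates. When $c=d$, this models a provider who offers $p$ standard bundles of $d$ resources and rounds every request up to a bundle. The objective is the amount wasted by rounding. They prove NP-hardness for $2\le c\le d$ and leave approximability open, noting that good solutions are common in experiments (see also [9]).

The closest approximation results we know are those of Nagarajan et al. [13] on *container selection*. There a request pays for its whole bundle rather than for the waste. The two objectives differ by the total amount requested, so they have the same optimal solutions. Container selection has an approximation scheme in every fixed dimension. For $d\ge3$ it becomes inapproximable if the bundles must come from a prescribed list. Neither result determines the approximability of the waste when bundles can be chosen freely.

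We show that, under standard complexity assumptions, the waste has no constant-factor approximation already for $c=d=3$, and no polylogarithmic one either. We also give algorithms showing that our lower bounds are tight up to a constant factor in the exponent with weights, and up to a factor $O((\log\log n)^2)$ in the exponent without them.

Section 2 states the problem and the results. Sections 3 and 4 describe the two components of the reduction, layouts and gates. Section 5 outlines the proof of the lower bounds, and Section 6 completes it. Section 7 gives the algorithms.

## 2 Directional p-median in three dimensions

A point $s$ *dominates* $q$, written $s\ge q$, if it is at least as large in all three coordinates. Let

$$\operatorname{dist}(q,s)=\begin{cases}\|s-q\|_1&\text{if } s\ge q,\\ \infty&\text{otherwise.}\end{cases}$$

**Problem** (DPM3) *Given a set $X\subset\mathbb Z^3$ of $n$ points and an integer $p\ge1$, find a set $S\subset\mathbb R^3$ of at most $p$ points that minimizes*

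$$\sum_{q\in X}\min_{s\in S}\operatorname{dist}(q,s).$$

In *weighted* DPM3, the term for $q$ is multiplied by a positive integer $w_q$, given in binary. We write OPT for the minimum cost. Each supply point may be taken to be the coordinatewise maximum of the demand points it serves.

Logarithms are to base 2, and all algorithms are deterministic. We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [8].

**Theorem 1** *For weighted DPM3:*

*(a) Approximation within any constant ratio is NP-hard.*

*(b) Under ETH, there is a constant $c_0>0$ such that no polynomial-time algorithm has ratio $n^{c_0/\log\log n}$.*

*(c) There is a polynomial-time algorithm with ratio $n^{O(1/\log\log n)}$.*

**Theorem 2** *For DPM3 without weights:*

*(a) For no fixed $\varepsilon>0$ is there a polynomial-time algorithm with ratio $2^{(\log n)^{1/2-\varepsilon}}$, unless every problem in NP can be solved in quasi-polynomial time.*

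*(b) Under ETH, there is a constant $c_0>0$ such that no polynomial-time algorithm has ratio $2^{c_0\sqrt{\log n}/(\log\log n)^2}$.*

*(c) There is a polynomial-time algorithm with ratio $2^{O(\sqrt{\log n})}$.*

*Parts (a) and (b) hold even when all coordinates have absolute value at most $n^3$.*

Both theorems carry over to the directional Euclidean distance, which differs from ours by a factor of at most $\sqrt3$. Appending zero coordinates extends the lower bounds to all $3\le c\le d$.

We reduce from vertex cover. Let $\tau(H)$ be the minimum size of a vertex cover of $H$. The PCP theorem [2] and the reduction to bounded-degree vertex cover [14] give the following.

**Fact 1** *There are a constant $\varepsilon_0>0$ and a polynomial-time reduction that maps a 3-SAT formula with $s$ clauses to a graph $H$ and an integer $B$ with these properties. The graph has no isolated vertices and has $m$ edges, where $s\le m\le s^{O(1)}$ and $B\le m$. If the formula is satisfiable, then $\tau(H)\le B$. Otherwise $\tau(H)\ge B+\varepsilon_0m$.*

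We first turn $H$ into a graph $G$ that has a suitable geometric representation. For any $L$, we then build an instance whose optimum is proportional to $\tau(G)^L$, up to a factor of 4. Table 1 lists the correspondence.

Table 1: Summary of the reduction.

| Vertex cover in $G$ | DPM3 |
|---|---|
| copy of $G$ | a gate, with one supply point of its own |
| vertex | a much smaller child gate |
| edge | a demand point of the gate |
| vertex is in the cover | the child's supply point has moved up |
| edge is covered | a child serves the edge's demand point |

## 3 Construction of a layout for the graph

A *layout* of a graph $G$, with $K$ levels and extent $C$, gives each vertex $v$ a *level* $t(v)\in\{1,\dots,K\}$ and a point $P(v)$. The points are distinct. Each has one coordinate equal to $\infty$ and two coordinates in $\{0,\dots,C-1\}$.

For an edge $e=uv$, let $t(e)=\max\{t(u),t(v)\}$. Let $Q(e)$ be the coordinatewise minimum of $P(u)$, $P(v)$ and $(C,C,C)$. Every edge must obey two rules.

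1. Each of $P(u)$ and $P(v)$ agrees with $Q(e)$ in some coordinate.
2. If $t(w)\le t(e)$ and $P(w)\ge Q(e)$, then $w$ is an endpoint of $e$.

With only one level, rule 2 forces $G$ to be planar, by Schnyder's theorem [16]. Vertex cover in planar graphs is too easy to approximate for our purpose. Levels remove this obstacle, and in Section 4 we simulate them by distances.

Subdividing an edge twice increases $\tau$ by exactly one [15]. Subdivision is a familiar way to make a graph fit a geometric covering problem; see Chan and Grant [4]. In the next two lemmas, $H$ has $m\ge2$ edges and no isolated vertices. Both constructions take polynomial time.

**Lemma 1** *There is a graph $G$ with at most $4m$ vertices and $\tau(G)=\tau(H)+m$ that has a layout with $m$ levels and extent $2m+2$.*

**Proof.** Number the vertices of $H$ from $0$ to $N-1$, where $N\le 2m$. Put vertex $i$ at $(i,N-i,\infty)$, on level 1. If the $t$-th edge is $ij$, with $i<j$, replace it by a path $i,a_t,b_t,j$. Put $a_t$ at $(i,\infty,2t+1)$ and $b_t$ at $(j,\infty,2t)$, both on level $t$.

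The three edges of this path have level $t$, and their points are

$$(i,N-i,2t+1),\qquad (i,C,2t),\qquad (j,N-j,2t).$$

Rule 1 is immediate. For rule 2, new vertices of lower levels have third coordinate less than $2t$. Among the original vertices, only $i$ dominates the first point, none dominates the second, and only $j$ dominates the third. Finally, $b_t$ does not dominate the first point, and $a_t$ does not dominate the third. □

The weights in our reduction will be exponential in the number of levels. To remove weights, we therefore need far fewer levels. We obtain them by running radix sort inside the layout. Subdivisions of logarithmic length play a similar role in the queue and track layouts of Dujmović and Wood [6].

**Lemma 2** *Let $k=\lceil\log m\rceil$. There is a graph $G$ with $O(km)$ vertices and*

$$\tau(G)=\tau(H)+2m-|V(H)|+2km$$

*that has a layout with $3k+1$ levels and extent $O(km^2)$.*

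**Proof.** *The graph.* Replace each vertex of $H$, of degree $\Delta$ say, by a path with $2\Delta-1$ vertices. Call the $\Delta$ vertices in odd positions *ports*, and attach one incident edge of $H$ to each port. The path has a unique minimum vertex cover, consisting of its $\Delta-1$ non-ports. Its ports form a cover with one more vertex. Hence these replacements increase $\tau$ by $\sum(\Delta-1)=2m-|V(H)|$. Now subdivide every edge inherited from $H$ exactly $4k$ times. This gives $G$ and the stated value of $\tau(G)$.

*The layout.* Number the $N\le4m$ vertices of the replacement paths from $0$ to $N-1$, consecutively along each path. Number the edges of $H$ from $0$ to $m-1$, and let $f(i)$ be the number of the edge at port $i$. For $0\le r\le k$ define

$$x_r(i)=i+N\,(f(i)\bmod 2^r),\qquad y_r(i)=2^rN-1-x_r(i).$$

For a non-port define only $x_0(i)=i$ and $y_0(i)=N-1-i$. Each $x_r$ is injective, and $0\le x_r,y_r<2^rN$.

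*Row* $r$ consists of vertices $(i,r)$, placed at $(x_r(i),y_r(i),\infty)$ on level $3r+1$. Row 0 holds the replacement paths. For each port $i$ and each $r<k$, join $(i,r)$ to $(i,r+1)$ through one further vertex, called a *link*. Let $A=2^kN$. The link's position depends on the bit of value $2^r$ in $f(i)$:

| bit | point of the link | level | effect on the next row |
|---|---|---|---|
| 0 | $(x_r,\ \infty,\ (3r+2)A+y_r)$ | $3r+2$ | $x_{r+1}=x_r,\quad y_{r+1}=y_r+2^rN$ |
| 1 | $(\infty,\ y_r,\ (3r+3)A+x_r)$ | $3r+3$ | $y_{r+1}=y_r,\quad x_{r+1}=x_r+2^rN$ |

Finally, join $(i,k)$ to $(j,k)$ when $i\ne j$ and $f(i)=f(j)$. The resulting path between the two ports has $4k$ interior vertices, as required. Set $C=(3k+1)A$.

*The rules.* We use two observations.

- The pair $(x_r(i),y_r(i))$ is not dominated by the first two coordinates of any other vertex in rows $0,\dots,r$. Indeed, the pairs in one row are distinct and have equal sums, and earlier rows have smaller sums.
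- A link of level $t$ is not dominated, in its two finite coordinates, by any other link of level at most $t$. Links of lower levels have smaller third coordinate. Links of the same level are infinite in the same position, and their finite pairs are distinct with equal sums.

Let $e$ join a link to $(i,r)$ or to $(i,r+1)$. Each endpoint agrees with $Q(e)$ in both of its finite coordinates, so rule 1 holds. The observations give rule 2 except in one case: $e$ joins a link of level $3r+2$ to $(i,r+1)$, and $w$ is a link of level $3r+3$. In that case the second coordinate of $P(w)$ is less than $2^rN$, while that of $Q(e)$ is $y_{r+1}(i)\ge2^rN$.

Every other edge lies in row 0 or row $k$. Its endpoints are consecutive in that row in order of first coordinate. For row $k$, this holds because $x_k(i)=i+Nf(i)$ and exactly two ports have each value of $f$. If the endpoints are $(x,y,\infty)$ and $(x',y',\infty)$ with $x<x'$, then $Q(e)=(x,y',C)$. Rule 1 holds, and $Q(e)$ is dominated by no link and by no third vertex of the same row.

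It remains to compare an edge in row $k$ with earlier rows. Its two ports have the same bit of value $2^{k-1}$. Therefore $x\ge2^{k-1}N$ or $y'\ge2^{k-1}N$, and no vertex of an earlier row dominates $Q(e)$. □

## 4 Nesting of layouts in a tree of gates

Fix a graph $G$ with $M$ vertices and at least one edge, a layout with $K$ levels and extent $C$, and an integer $L\ge1$. Take a complete $M$-ary tree of height $L$, and call its nodes *gates*. Leaves have height 0. The children of an internal gate $a$ are written $av$, for $v\in V(G)$. Let $p$ be the number of gates.

The scales of the construction are

$$\Lambda=2CM^{L+2},\qquad \Gamma=\Lambda^3,\qquad R_h=\Gamma^{(K+3)h},\qquad U_h=\Gamma^2R_{h-1},\qquad W=\Gamma R_L.$$

Note that $R_h=\Gamma^{K+1}U_h$ for $h\ge1$. Write $\mathbf 1=(1,1,1)$.

A gate $a$ of height $h$ has a *home*, a *target* and a *box*, related by

$$\operatorname{target}(a)=\operatorname{home}(a)+R_h\mathbf 1,\qquad \operatorname{box}(a)=\operatorname{home}(a)+[0,\Gamma R_h]^3.$$

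The home of the root is the origin. Let $\tilde P(v)$ be $P(v)$ with $\infty$ replaced by $C+2\Gamma^{t(v)}$. The children of $a$ are positioned by

$$\operatorname{target}(av)=\operatorname{home}(a)+U_h(\tilde P(v)-C\mathbf 1).$$

Each demand point has a *range* $\rho$, and its weight is the integer $\Lambda W/\rho$. There are three kinds of demand points.

1. Each gate has an *anchor* at its home. Its range is $\Gamma R_h$ for a gate of height $h\ge1$. For a leaf the range is $\Lambda$, so the weight is $W$.
2. Each gate $a$ of height $h\ge1$ has, for every edge $e$ of $G$, an *edge point*
$$q(a,e)=\operatorname{home}(a)+U_h(Q(e)-C\mathbf 1).$$
Its range is $\Gamma^{t(e)+1}U_h\le R_h$. Note that $q(a,e)\le\operatorname{home}(a)$.
3. There is one *trigger*, at the target of the root, with range $\Gamma R_L$.

There are at most $2M^{L+2}\le\Lambda$ demand points, each of weight at most $W$.

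In the next lemma, distances are measured in the maximum norm, and the subtree of a gate includes the gate itself.

**Lemma 3** *Let $a$ be a gate of height $h$.*

*(i) All edge points of the subtree of $a$, and all points in boxes of proper descendants of $a$, are at distance less than $R_h$ from $\operatorname{home}(a)$.*

*(ii) For each child $av$, all boxes and edge points of the subtree of $av$ lie in the ball of radius $U_h/\Gamma$ about $\operatorname{target}(av)$.*

*(iii) The boxes of all gates are pairwise disjoint. An edge point of $a$ is at distance more than $R_h$ from the box of every gate outside the subtree of $a$.*

**Proof.** We prove (i) and (ii) by induction on $h$. Both are vacuous for leaves.

The box of $av$ lies within $\Gamma R_{h-1}=U_h/\Gamma$ of its target. By (i) for $av$, the other objects in (ii) lie within $2R_{h-1}$ of that target. This proves (ii). The targets of the children of $a$, and the edge points of $a$, lie within $2\Gamma^KU_h$ of $\operatorname{home}(a)$. Since $(2\Gamma^K+1)U_h<R_h$, part (i) follows.

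The targets of the children are distinct points of the lattice $\operatorname{home}(a)+U_h\mathbb Z^3$. Each is at least $U_h$ below $\operatorname{home}(a)$ in some coordinate. Hence $\operatorname{box}(a)$ and the balls in (ii) are at pairwise distance at least $U_h/2$. Apply this at the lowest common ancestor of two gates. It gives (iii), because $U_{h+1}/2>R_h$. □

## 5 Sketch of proof

The anchors force exactly one supply point into every box. A supply point at its home serves all the edge points of its gate cheaply. At its target, it is too far away to serve any of them.

If it moves that far, the children must take over. The range of an edge point excludes children of higher levels, so by rule 2 only the two endpoints of the edge can help. By rule 1, a child that helps must itself reach its target in some coordinate. Thus a gate can move only if a vertex cover of its children moves.

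The trigger moves the root, and so at least $\tau(G)^L$ leaves must move. Moving leaves is the only significant cost. A small gap in $\tau(G)$ is therefore raised to the power $L$. Recursive composition along a tree is a known way to amplify gaps; see, for example, Halperin and Krauthgamer [7]. The gates and layouts realize such a composition in three dimensions.

## 6 Proof details

**Lemma 4** *With $\tau=\tau(G)$, the weighted instance of Section 4 satisfies*

$$\tau^LW\le \mathrm{OPT}\le4\tau^LW.$$

**Proof.** *Upper bound.* Fix a minimum vertex cover $V^*$. Mark the root. Whenever an internal gate $a$ is marked, mark $av$ for every $v\in V^*$. Put a supply point at the target of each marked gate and at the home of each unmarked gate. The anchors of the $\tau^L$ marked leaves cost at most $3W$ each.

Every other demand point, of range $\rho$ say, is served within distance $\rho/\Lambda^2$:

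- The trigger and the anchors of unmarked gates are at distance 0.
- The anchor of a marked gate of height $h\ge1$ is within $3R_h\le\Lambda R_h$ of the gate's target.
- An edge point $q(a,e)$ is dominated by $\operatorname{home}(a)$, which we use if $a$ is unmarked. If $a$ is marked, we use $\operatorname{target}(av)$ for some $v\in e\cap V^*$. In both cases the distance is at most $(3C+2\Gamma^{t(e)})U_h\le\Lambda\Gamma^{t(e)}U_h$.

Each of these points costs at most $W/\Lambda$, so together they cost at most $W$.

*Lower bound.* Suppose a solution costs less than $\tau^LW$. Since $\tau^L\le\Lambda$, every demand point is served at a distance less than its range. The anchor of each gate $a$ is therefore served by a point $s_a\in\operatorname{box}(a)$. The $p$ boxes are disjoint, so these are all the supply points.

Call $a$ *active* if $s_a$ is at least $\operatorname{target}(a)$ in some coordinate. By Lemma 3(i), only the root's supply point can dominate the trigger. So the root is active.

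Let $a$ be active, of height $h\ge1$, and let $s_b$ serve $q(a,e)$. The range of this point is at most $R_h$, so $b$ is in the subtree of $a$ by Lemma 3(iii). Also $b\ne a$, because $q(a,e)\le\operatorname{home}(a)\le s_a$ and $s_a$ is at distance at least $R_h$ from its home. Thus $b$ is in the subtree of some child $av$.

By Lemma 3(ii), $s_b$ is within $U_h/\Gamma$ of $\operatorname{target}(av)$ in each coordinate. Both that target and $q(a,e)$ lie in the lattice $\operatorname{home}(a)+U_h\mathbb Z^3$. Hence $s_b\ge q(a,e)$ implies $P(v)\ge Q(e)$.

Suppose $t(v)>t(e)$. In the coordinate where $P(v)$ is infinite, $s_b$ would then exceed $q(a,e)$ by at least $(2\Gamma^{t(e)+1}-1)U_h$, which is more than the range. So $t(v)\le t(e)$, and rule 2 gives $v\in e$.

By rule 1, $\operatorname{target}(av)$ and $q(a,e)$ agree in some coordinate. In that coordinate, $s_b$ exceeds $\operatorname{home}(av)$ by at least $R_{h-1}$. Lemma 3(i), applied to $av$, now forces $b=av$. Thus $av$ is active.

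We have shown that the active children of every active internal gate form a vertex cover. Hence at least $\tau^L$ leaves are active. The anchor of each costs at least $W$, a contradiction. □

**Removing the weights.** Let $n\le\Lambda W$ be the total weight. Replace each point of weight $w$ by $w$ copies, and number all the copies from $0$ to $n-1$. Lower the first coordinate of copy $j$ by $j/n^2$. This gives $n$ distinct points.

The optimum changes by at most 1. An old solution serves each copy with extra distance less than $1/n$. Conversely, take an optimal new solution whose supply points are coordinatewise maxima of demand points. Rounding them up to integer points moves each by less than $1/n$ and gives a solution of the old instance.

Finally, multiply all coordinates by $n^2$. They become integers of absolute value at most $n^2(R_L+1)\le n^3$, since $n\ge W$. The size of the unweighted instance satisfies

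$$\log n=O\big(KL\,(L\log M+\log C)\big).\tag{1}$$

**The resulting gap.** Suppose that satisfiable formulas give $\tau(G)\le B'$ and unsatisfiable ones give $\tau(G)\ge\gamma B'$, for a known $B'$ and some $\gamma>1$. Before the final scaling, the optimum is at most $4(B')^LW+1$ in the first case and at least $(\gamma B')^LW-1$ in the second. With or without weights, an approximation ratio below $\gamma^L/5$ therefore decides satisfiability.

**Proof of Theorem 1(a,b).** Combine Fact 1 with Lemma 1. Here $B'=B+m\le2m$, so we may take $\gamma=1+\varepsilon_0/2$. The weighted instance has $n\le2^{O(L\log s)}$ points, and its numbers have bit length polynomial in $s$ and $L$. Taking $L$ to be a large constant proves (a).

For (b), take $L=\lceil\sqrt s\rceil$. Since $n\ge2^L$, we have $\log\log n\ge\frac12\log s$. Hence $n^{c_0/\log\log n}\le2^{O(c_0L)}$, which is below $\gamma^L/5$ for small $c_0$ and large $s$. A polynomial-time algorithm with this ratio would decide 3-SAT in time $2^{O(\sqrt s\log s)}$. □

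**Proof of Theorem 2(a,b).** Combine Fact 1 with Lemma 2, and remove the weights. Now $B'\le(2k+3)m$, so we may take $\gamma=1+\varepsilon_0/(2k+3)$. Together with (1), this gives

$$\gamma^L=2^{\Omega(L/\log s)},\qquad \log n=O(L^2\log^2s).$$

For (a), assume $\varepsilon<1/2$. Let $r=\lceil1/\varepsilon\rceil$ and $L=\lceil\log^r s\rceil$. The reduction takes quasi-polynomial time. Moreover,

$$(\log n)^{1/2-\varepsilon}=O\big((\log s)^{(r+1)(1-2\varepsilon)}\big)=o(\log^{r-1}s)=o(L/\log s).$$

So the ratio in (a) decides satisfiability for large $s$.

For (b), take $L=\lceil s^{1/4}\rceil$. Then $\log\log n\ge\frac14\log s$, and so $\sqrt{\log n}/(\log\log n)^2=O(L/\log s)$. For small $c_0$, the ratio in (b) decides 3-SAT in time $2^{O(\sqrt s\log^2s)}$. □

## 7 Approximation algorithms

We now prove part (c) of both theorems. We move the problem to a tree, reduce it to saving one supply point at a time, and find each saving by recursive set cover. We use the following result of Chan, Grant, Könemann and Sharpe [5], which sharpens Varadarajan's quasi-uniform sampling [17].

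**Fact 2** *There is a deterministic polynomial-time algorithm that, given finitely many points in $\mathbb R^3$ and nonnegatively weighted octants $\{q:q\le s\}$ covering them, finds a cover of weight at most a constant $g_0\ge 1$ times the minimum weight of a fractional cover.*

### 7.1 A deletion problem on a tree

We use a shifted dissection, as in Arora [1], with shifts of the kind used by Chan [3]. Translate $X$ into $\{0,\dots,2^b-1\}^3$. Then add an integer shift $\theta\in[0,2^b)$ to all coordinates. Starting from $\{0,\dots,2^{b+1}-1\}^3$, halve cells along the three axes in rotation until single points remain.

The cells that contain demand points form a tree $T$ in which each node has at most two children. For a node $v$, let $T_v$ be its subtree, $n(v)$ its number of demand points, and $\sigma(v)$ the largest corner of its cell. The corner of a node dominates the corners of its descendants.

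A *request* is a pair $(q,v)$ with $q\in X\cap v$. It is *located* at $v$ and has a penalty in $(0,\infty]$. A set $S$ of nodes *meets* it if $\sigma(u)\ge q$ for some $u\in S\cap T_v$.

For a set $\mathcal R$ of requests, let $\kappa(\mathcal R)$ be the minimum number of nodes that meet them all. The leaves show that $\kappa(\mathcal R)\le n$. The *deletion problem* asks for a set $D\subseteq\mathcal R$ of minimum total penalty $\pi(D)$ such that $\kappa(\mathcal R\setminus D)\le p$.

**Lemma 5** *Create a request $(q,v)$ for each demand point $q$ and each cubic cell $v$ containing it. Give it penalty $w_q2^i$ if $v$ has side $2^i$, except that requests at the root have infinite penalty. Then a feasible deletion set $D$ gives a DPM3 solution of cost at most $3\pi(D)$. For one of polynomially many explicit shifts, some feasible $D$ has $\pi(D)=O(\log n)\,\mathrm{OPT}$.*

**Proof.** Take at most $p$ nodes meeting the remaining requests, and put supply points at their corners. Suppose the lowest request of $q$ that is met has side $2^i$. Then $q$ is served within distance $3(2^i-1)$. All its lower requests are deleted, and their total penalty is $w_q(2^i-1)$. This proves the first claim.

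Now take an optimal solution consisting of coordinatewise maxima. Let $s(q)$ serve $q$ at distance $d_q$. Let $2^{i(q)}$ be the side of the smallest cubic cell containing both $q$ and $s(q)$. For each supply point, the cells so obtained are nested; select the smallest. The selected nodes meet every request of $q$ of side at least $2^{i(q)}$. Deleting the other requests costs

$$\Phi=\sum_q w_q(2^{i(q)}-1).$$

Here $2^{i(q)}-1$ is the sum of the sides $2^i$ at which $q$ and $s(q)$ lie in different cubes.

Let $J=24n(b+1)+1$, and take $\theta=\lfloor j2^b/J\rfloor$ with $j$ uniform in $\{0,\dots,J-1\}$. Since $J$ is odd, the numbers $j2^b/J$ are equally spaced modulo $2^i$ for every $i\le b$. Thus $q$ and $s(q)$ are separated at side $2^i$ with probability at most $d_q/2^i+3/J$.

The probability that some $q$ is separated at a side greater than $8nd_q$ is at most $1/4+1/8$. Sides at most $d_q$ sum to at most $2d_q$. Each of the $O(\log n)$ sides in between contributes at most $2d_q$ in expectation. By Markov's inequality, some $j$ gives $\Phi=O(\log n)\,\mathrm{OPT}$. □

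The *greedy set* for $\mathcal R$ is built from the leaves upward. It includes $v$ exactly when some request located at $v$ is not met by the nodes already chosen. The next lemma shows that this computes $\kappa$ and a smallest meeting set.

**Lemma 6** *Let $S$ be the greedy set, and let $S'$ meet all requests located in $T_v$. Then $|S\cap T_v|\le|S'\cap T_v|$.*

**Proof.** We prove by induction that the inequality holds and that, in case of equality, each node of $S'\cap T_v$ lies in the subtree of some node of $S\cap T_v$.

If $v\notin S$, both claims follow from those for the children. If $v\in S$, the second claim is trivial. The first could then fail only if $v\notin S'$ and equality holds at all children. But in that case the greedy nodes below $v$ meet every request at $v$, so $v$ would not have been chosen. □

### 7.2 Saving one supply point at a time

Call $D$ a *saving* for $\mathcal R$ if $\kappa(\mathcal R\setminus D)<\kappa(\mathcal R)$.

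**Lemma 7** *If deleting $D$ lowers $\kappa$ by at least $j\ge1$, then some saving has penalty at most $30\pi(D)/j$.*

**Proof.** For $j\le2$, use $D$ itself. Otherwise let $S$ and $S^*$ be smallest meeting sets for $\mathcal R$ and $\mathcal R\setminus D$. Give node $v$ the value $[v\in S]-[v\in S^*]$, where brackets denote indicators. The values sum to at least $j$.

Work upward through $T$. Whenever the remaining part of $T_v$ has value at least 3, cut it off as a *piece* with top $v$. Each piece has value at most 5, and the part left at the end has value at most 2. So there are at least $(j-2)/5\ge j/15$ pieces. The pieces form a forest, so at least half of them have at most one child piece.

For such a piece $P$, take $(S\setminus P)\cup(S^*\cap P)$. Add the top of $P$ and the top of its child piece, if any. This set has at most $|S|-3+2$ nodes.

It meets every request located outside $P$, because the top of $P$ can replace any node of $S\cap P$ used by such a request. It also meets every request in $P$ that is not in $D$, because the top of the child piece can replace any node of $S^*$ below $P$.

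Hence the part of $D$ located in $P$ is a saving. We have found at least $j/30$ disjoint savings inside $D$. □

Suppose we can find a saving within a factor $\alpha$ of the cheapest. Delete such savings repeatedly until $\kappa\le p$. Let $D^*$ be optimal for the deletion problem. By Lemma 7, a step taken when $\kappa=p+j$ costs at most $30\alpha\pi(D^*)/j$. Summing over $j\le n$ gives ratio $O(\alpha\log n)$ for the deletion problem.

### 7.3 Finding one saving

Fix $\mathcal R$ and its greedy set $S$. For a node $v$ and a node $x\in S\cap T_v$, let $\Pi$ be the path from $x$ to $v$, including both ends. We define a covering problem $I(v,x)$.

Its *elements* are the requests located in $T_v$ that $S\setminus\{x\}$ does not meet. Each element $(q,y)$ is met by $x$, so $y\in\Pi$ and $q\le\sigma(x)$. There are two ways to cover an element. It can be deleted at its penalty. It can also be met by a node $u\in T_v\setminus\Pi$, bought at a price specified below. Options of infinite cost are omitted.

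Among nodes of $T_v\setminus\Pi$, an ancestor covers every element that its descendants cover.

**Lemma 8** *For arbitrary nonnegative prices, and for any subset of the elements, $I(v,x)$ can be approximated in polynomial time within the constant $g=5g_0$.*

**Proof.** Node $u$ covers $(q,y)$ exactly when $\sigma(u)\ge q$ and $u\in T_y$. The second condition says that the lowest common ancestor of $u$ and $x$ has depth at least that of $y$. This makes four inequalities. We show that one of them is redundant, depending only on $u$.

If $\sigma(u)$ is at least $\sigma(x)$ in some coordinate, then the inequality for that coordinate always holds.

Otherwise $\sigma(u)\le\sigma(x)$. Then $\sigma(u)\ge q$ implies $q\le\sigma(u)\le\sigma(y)$, so the cells $u$ and $y$ intersect and are therefore nested. Since $u\notin\Pi$, it follows that $u\in T_y$. Here the depth inequality is redundant.

The nodes thus split into four classes, each a system of octants. Deletions form a fifth class. Solve the linear relaxation, and assign each element to a class that covers it to extent at least $1/5$. Multiply the fractional solution by 5, and round each octant class by Fact 2. Delete the elements assigned to the fifth class. □

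Let $\mu=\lceil\sqrt{\log n}\rceil+1$ and $\eta=\log g/\log\mu$. Thus $\mu^\eta=g$ and $\eta=O(1/\log\log n)$. Let $\ell(v)$ be the largest number of nodes holding requests on any downward path starting at $v$.

**Lemma 9** *If a saving of finite penalty exists, then in polynomial time we can find one whose penalty is within a factor $\min\{gn^\eta,\ g^{\ell(\mathrm{root})}\}$ of the minimum.*

**Proof.** Say that $D$ *saves at $v$* if it is located in $T_v$ and the other requests in $T_v$ can be met by fewer than $|S\cap T_v|$ nodes. Lemma 6 lets us test this.

Working upward, we compute a set $D_v$ that saves at $v$, or record penalty $\infty$ if we find none. We prove by induction that

$$\pi(D_v)\le\alpha(v)\,\pi(D)\quad\text{for every $D$ that saves at $v$},\tag{2}$$

separately for $\alpha(v)=g\,n(v)^\eta$ and for $\alpha(v)=g^{\ell(v)}$. Both functions are nondecreasing toward the root.

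*Candidates.* We take $D_v$ to be the cheapest candidate that saves at $v$. Candidates of the first kind are the sets $D_c\cup D_{c'}$, where $c$ and $c'$ are proper descendants of $v$, possibly equal.

Candidates of the second kind come from covers for $I(v,x)$, for each $x\in S\cap T_v$. The price of $u$ is 0 if $u\in S$. Otherwise it is the minimum of $\pi(D_c)$ over the children $c$ of $u$, or $\infty$ if there are none.

Every cover gives a set that saves at $v$, with penalty at most the cost of the cover. To see this, keep only the highest bought nodes and make the cover's deletions. Remove $x$ from $S$. For each kept node $u\notin S$, let $c$ be the child that determines its price. Delete $D_c$, replace $S\cap T_c$ by a smaller set meeting the remaining requests in $T_c$, and add $u$.

The number of nodes in $T_v$ has dropped. For requests outside $T_c$, the node $u$ replaces any removed node of $T_c$. Requests that depended on $x$ are handled by the cover. The covers we try are specified in the last part of the proof.

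*Structure of a saving.* Let $D$ save at $v$, with finite penalty, and let $S^*$ be the greedy set for $\mathcal R\setminus D$. Write $\pi_u$ for the penalty of the part of $D$ located in $T_u$, and put

$$\delta(u)=|S\cap T_u|-|S^*\cap T_u|.$$

By Lemma 6, $\delta(u)\ge0$ for all $u$, and $\delta(v)\ge1$. If $c$ is a proper descendant of $v$ with $\delta(c)\ge1$, induction gives $\pi(D_c)\le\alpha(c)\pi_c$.

**Case 1.** Some $u\in S\cap T_v$ has a child $c$ with $\delta(c)\ge1$, or some $u\in T_v$ has two children $c,c'$ with positive $\delta$. Then $D_c$, respectively $D_c\cup D_{c'}$, saves at $v$: use the smaller meeting sets in those children, and include $u$. This candidate proves (2).

**Case 2.** Neither situation occurs. Descend from $v$ through nodes with positive $\delta$ until reaching a node $x$ with no such child. Then $x\in S\setminus S^*$ and $\delta(x)=1$.

Each higher node $y$ on the path $\Pi$ lies outside $S$, and its other child, if any, has $\delta=0$. Moving upward, we obtain $1\le\delta(y)=1-[y\in S^*]$. So $S^*$ avoids $\Pi$.

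Let $U$ consist of the highest nodes of $S^*\cap T_v$. Together with the requests of $D$ located on $\Pi$, these nodes cover $I(v,x)$. Writing $\pi_\Pi$ for the penalty of those requests, we have

$$\pi_\Pi+\sum_{u\in U}\pi_u\le\pi(D).\tag{3}$$

If $u\in U\setminus S$, then $\delta(u)\ge0$ forces a child of $u$ to have positive $\delta$. Hence every $u\in U$ has price at most $\alpha(u)\pi_u$. It remains to find a cover of cost at most $\alpha(v)\pi(D)$.

*The bound $g^{\ell(v)}$.* One cover we try is obtained by applying Lemma 8 directly. Any $u\in U$ that covers an element lies strictly below a node holding a request, so $\ell(u)\le\ell(v)-1$. The other nodes of $U$ can be discarded. Since $\ell(v)\ge1$, inequality (3) shows that the cover found costs at most $g^{\ell(v)}\pi(D)$.

*The bound $g\,n(v)^\eta$.* Call a node $u\in T_v\setminus\Pi$ *large* if $n(u)>n(v)/2$, *small* if $n(u)\le n(v)/\mu$, and *medium* otherwise. The other covers we try come from all possible outcomes of the following guesses.

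The set $U$ has at most one large node. Guess it and buy it, at price at most $\alpha(v)\pi_u$.

There are fewer than $\mu$ lowest medium nodes, since their cells are disjoint. So the medium nodes can be partitioned into fewer than $\mu$ chains under ancestry. Each chain contains at most one node of $U$. Guess the largest price $Z$ of a medium node in $U$, and guess which chains are used. For each used chain, guess the price of its node rounded up to a multiple of $\eta Z/(2\mu)$, taking 0 if $Z=0$. Buy the highest node of the chain whose price is at most this value.

These purchases cover everything that the medium nodes of $U$ cover. Their total price is larger by a factor of at most $1+\eta/2\le2^\eta$. This loss is absorbed because $2^\eta\alpha(u)\le\alpha(v)$ for medium $u$.

Cover the remaining elements using Lemma 8. This costs at most

$$g\Big(\pi_\Pi+\sum_{u\in U\text{ small}}\alpha(u)\pi_u\Big)\le\alpha(v)\Big(\pi_\Pi+\sum_{u\in U\text{ small}}\pi_u\Big),$$

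because $g\le\alpha(v)$ and $g=\mu^\eta$. Adding the three contributions and using (3) proves (2).

For each pair $(v,x)$ there are $O(|T|^2)\,(2\mu/\eta+3)^\mu$ guesses. The last factor is $n^{o(1)}$, so the running time is polynomial. □

**Proof of Theorem 1(c).** Try every shift in Lemma 5, solve the deletion problem by repeated savings, and keep the best solution. By Lemmas 5, 7 and 9, the ratio is $O(n^\eta\log^2n)=n^{O(1/\log\log n)}$. □

**Proof of Theorem 2(c).** All weights are now 1. Take a good shift, with $i(q)$ and $\Phi=O(\log n)\,\mathrm{OPT}$ as in the proof of Lemma 5. Let $h=\max_q i(q)$. The algorithm tries all shifts and all values of $h$.

Put $\lambda=\lceil\sqrt{\log n}\rceil$. Create requests only at the sides $2^i$ with $i=\max\{0,h-j\lambda\}$, for $j=0,\dots,\lambda$. Requests of side $2^h$ have infinite penalty. Those of any smaller side $2^i$ have penalty $2^{i+\lambda}$.

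Deleting the requests of each $q$ of side less than $2^{i(q)}$ is feasible and costs at most $2^\lambda\Phi$. Since $\ell(\mathrm{root})\le\lambda+1$, Lemmas 7 and 9 give a feasible $D$ with

$$\pi(D)=O(g^{\lambda+1}2^\lambda\log n)\,\Phi.$$

Place supply points as in Lemma 5. Let the lowest met request of $q$ have side $2^i$, so that $q$ pays at most $3(2^i-1)$. If $q$ has a lower request, the next lower one is deleted and has penalty at least $2^i$. Otherwise $i=\max\{0,h-\lambda^2\}$, and

$$2^i-1\le(2^h-1)/n\le\Phi/n.$$

The total cost is therefore at most $3\pi(D)+3\Phi=2^{O(\sqrt{\log n})}\,\mathrm{OPT}$. □

## 8 Conclusions and Future Work

With three directional coordinates, the NP-hardness result of [10] strengthens to hardness of approximation. Under ETH, the threshold for binary weights is $n^{\Theta(1/\log\log n)}$. Without weights, the exponents in our lower and upper bounds still differ by a factor of order $(\log\log n)^2$.

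The unweighted reduction takes superpolynomial time, so it does not show that P ≠ NP alone excludes a constant ratio there. Our layouts use all three directional coordinates, and we make no hardness claim for $c\le2$. In particular, it would be interesting to know whether the case $c=2$, $d=3$ has a constant-factor approximation.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[3] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20:359–373, 1998.

[4] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2):112–124, 2014.

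[5] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, 2012.

[6] V. Dujmović and D. R. Wood. Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science*, 7:155–202, 2005.

[7] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, 2003.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] L. E. Jackson, G. N. Rouskas, and M. F. Stallmann. The directional p-median problem: Definition, complexity, and algorithms. *European Journal of Operational Research*, 179(3):1097–1108, 2007.

[10] L. E. Jackson and M. F. Stallmann. Directional p-median in two dimensions is NP-complete. Report, March 2004.

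[11] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3):757–782, 2007.

[12] N. Megiddo and K. J. Supowit. On the complexity of some common geometric location problems. *SIAM Journal on Computing*, 13(1):182–196, 1984.

[13] V. Nagarajan, K. K. Sarpatwar, B. Schieber, H. Shachnai, and J. L. Wolf. The container selection problem. In *Proceedings of APPROX/RANDOM*, 2015.

[14] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[15] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.

[16] W. Schnyder. Planar graphs and poset dimension. *Order*, 5:323–343, 1989.

[17] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, pages 641–648, 2010.
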